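# A Short Convergence Proof for the Fast Stochastic Riemannian Eigensolver

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the local, eigengap-dependent and linear convergence of the SVRRG-EIGS algorithm of Xu, Ke and Gao (2017). The polar retraction cannot enlarge the component of an iterate outside the top eigenspace, so it can be dropped from the analysis at no cost. What remains is a squared norm, which two elementary matrix estimates control. A single supermartingale running through all epochs then keeps the iterates in the region of attraction and gives the rate at the same time. The proof covers the step sizes and epoch lengths of the original theorem and reaches a stronger conclusion: with the prescribed probability, the error after $s$ epochs is below $2^{-s}$ for all $s$ simultaneously.

## 1 INTRODUCTION

Computing the top $k$ eigenvectors of a real symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ is a basic task in numerical linear algebra and data analysis. As an optimization problem on the Stiefel manifold $\mathrm{St}(n,k)=\{\mathbf X\in\mathbb R^{n\times k}:\mathbf X^\top\mathbf X=\mathbf I\}$, it reads

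$$\max_{\mathbf X\in\mathrm{St}(n,k)} f(\mathbf X)\triangleq\tfrac12\mathrm{tr}(\mathbf X^\top\mathbf A\mathbf X).\tag{1}$$

Xu et al. (2017) solve Problem (1) by SVRRG-EIGS, a Riemannian version of the stochastic variance reduced gradient (SVRG) method of Johnson and Zhang (2013). Their main result, Theorem 5.7, says that from a suitable starting point the algorithm reaches accuracy $\epsilon$ with high probability in $O(\frac1{\xi^2\tau^2}\log\frac1\epsilon)$ iterations. Here $\tau$ is the eigengap and $\xi$ measures the quality of the start.

Their proof bounds the component of the iterate *inside* the top eigenspace from below. Normalization works against such a bound, so the inverse of a random Gram matrix has to be expanded and its errors tracked. The argument uses six lemmas of that paper and two of Shamir (2016). It also combines a recurrence in expectation, a concentration bound for each epoch and a union bound over epochs.

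We instead bound the component *outside* the top eigenspace from above, where normalization can only help. This paper makes three contributions:

- The analysis of the retraction is reduced to one line, inequality (5), which holds for every step size.
- The recurrence, the per-epoch concentration and the union bound are replaced by one supermartingale. Beyond basic linear algebra and probability, we quote only Hoeffding's lemma and Ville's inequality.
- The original theorem is recovered under its own parameter conditions. The guarantee holds for all epochs at once, and the step size and epoch length can be chosen independently of $k$ and $\epsilon$.

## 2 RELATED WORK

We first discuss earlier proofs of the theorem, then the sources of the ideas used here.

Shamir (2015, 2016) proved the local linear convergence of VR-PCA for $k=1$ and then for $k\ge1$. The potential function and the rotation of the snapshot used below are taken from the second paper. Xu and Ke (2016) and Xu et al. (2017) adapted that analysis to SVRRG-EIGS, and theirs are the only proofs for this algorithm that we know of. Our Lemma 4.1 is a version of Lemma 5.1 of Xu et al. (2017), and the trace inequality within our Lemma 4.2 is equivalent to their Lemma 5.4. Both are proved here in full.

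Other routes to linear convergence go through the landscape of $f$. Liu et al. (2019) determine its Łojasiewicz exponent and apply it to a different SVRG method on the Stiefel manifold; see also Jiang et al. (2017). Alimisis and Vandereycken (2022) establish a weak form of strong convexity to analyze steepest descent. Wang et al. (2026) prove a sharp gradient dominance inequality to analyze incremental aggregation. We need none of these properties.

The arguments closest to ours concern Krasulina's method, which has no variance reduction. For $k=1$, Balsubramani et al. (2013) discard the normalization because a step orthogonal to the iterate increases its norm. They also confine the iterates by an exponential supermartingale that holds a reserve for future noise. Tang (2019) treats $k\ge1$ for covariance matrices of rank $k$, and absorbs the noise term of such a supermartingale into the drift. That proof still approximates the inverse Gram matrix, and it derives the rate by a separate recurrence. We borrow these devices. Inequality (5) is also a relative of the nonexpansiveness of the polar retraction used by Li et al. (2021).

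Lyapunov functions with a time-varying snapshot term appear in analyses of SVRG in expectation (Reddi et al., 2016; Zhang et al., 2016). Time-uniform bounds for Oja's algorithm are given by Pham et al. (2025) and Bonnerjee and Ramdas (2026). What we add is the use of (5) for SVRRG-EIGS, together with a weighted potential whose values agree exactly at the boundary between epochs.

## 3 PRELIMINARIES

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf A$, let $1\le k<n$, and assume $\tau=\lambda_k-\lambda_{k+1}>0$. Write $\mathbf A=\mathbf U\mathbf\Sigma\mathbf U^\top+\mathbf U_\perp\mathbf\Sigma_\perp\mathbf U_\perp^\top$, where $[\mathbf U,\mathbf U_\perp]$ is orthogonal and $\mathbf\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. The matrix is given as an average $\mathbf A=\frac1L\sum_{i=1}^L\tilde{\mathbf A}_i$. The $\tilde{\mathbf A}_i$ need not be symmetric, and $\mathbf A$ may be indefinite. Put

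$$\beta=\|\mathbf A\|_2,\qquad\tilde\beta=\max_i\|\tilde{\mathbf A}_i-\mathbf A\|_2,\qquad\langle\mathbf B,\mathbf B'\rangle=\mathrm{tr}(\mathbf B^\top\mathbf B').$$

The error of $\mathbf X\in\mathrm{St}(n,k)$ is measured by the potential

$$\Theta(\mathbf X)\triangleq k-\|\mathbf U^\top\mathbf X\|_F^2=\|\mathbf U_\perp^\top\mathbf X\|_F^2=\tfrac12\|\mathbf X\mathbf X^\top-\mathbf U\mathbf U^\top\|_F^2.\tag{2}$$

It vanishes exactly at the global maximizers of (1). We call $\mathbf X$ globally $\epsilon$-optimal if $\Theta(\mathbf X)\le\epsilon$.

### 3.1 RIEMANNIAN EIGENSOLVER

A matrix $\mathbf H$ is tangent to $\mathrm{St}(n,k)$ at $\mathbf X$ if $\mathbf X^\top\mathbf H$ is skew-symmetric. The orthogonal projection onto the tangent space, and the polar retraction of a tangent vector, are

$$P_{\mathbf X}(\mathbf H)=\mathbf H-\tfrac12\mathbf X(\mathbf X^\top\mathbf H+\mathbf H^\top\mathbf X),\qquad R_{\mathbf X}(\mathbf H)=(\mathbf X+\mathbf H)(\mathbf I+\mathbf H^\top\mathbf H)^{-1/2}.\tag{3}$$

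For any $\mathbf B\in\mathbb R^{n\times n}$, let $g(\mathbf B,\mathbf X)=(\mathbf I-\mathbf X\mathbf X^\top)\mathbf B\mathbf X$. This matrix is linear in $\mathbf B$ and tangent at $\mathbf X$. The Riemannian gradient of $f$ is $\mathrm{Grad}f(\mathbf X)=g(\mathbf A,\mathbf X)$.

### 3.2 PROBABILITY INEQUALITIES

*Hoeffding's lemma* (Hoeffding, 1963). If $\mathbb E[\zeta]=0$ and $|\zeta|\le r$, then $\mathbb E[e^{p\zeta}]\le e^{p^2r^2/2}$ for all real $p$.

*Ville's inequality* (Ville, 1939). If $(Y_j)_{j\ge0}$ is a nonnegative supermartingale and $a>0$, then $\Pr(Y_j\ge a\text{ for some }j)\le\mathbb E[Y_0]/a$.

## 4 SVRRG-EIGS

Algorithm 1 restates the method of Xu et al. (2017), with epochs numbered from zero. The vector transport is the projection $P_{\mathbf X_t}$, as defined in their Sections 4 and 5.

**Algorithm 1** SVRRG-EIGS

**Require:** $\mathbf A$, $\tilde{\mathbf X}_0\in\mathrm{St}(n,k)$, step size $\alpha>0$, epoch length $m$.

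For $s=0,1,2,\dots$:

1. Set $\mathbf X_0=\tilde{\mathbf X}_s$.
2. For $t=0,\dots,m-1$:
   - Take the SVD $\mathbf X_t^\top\tilde{\mathbf X}_s=\mathbf P_1\mathbf\Lambda\mathbf P_2^\top$ and set $\mathbf Z_t=\tilde{\mathbf X}_s\mathbf P_2\mathbf P_1^\top$.
   - Draw $y$ uniformly from $\{1,\dots,L\}$, independently of the past.
   - Set $\mathbf G_t=g(\tilde{\mathbf A}_y,\mathbf X_t)-P_{\mathbf X_t}\big(g(\tilde{\mathbf A}_y,\mathbf Z_t)-g(\mathbf A,\mathbf Z_t)\big)$.
   - Set $\mathbf X_{t+1}=R_{\mathbf X_t}(\alpha\mathbf G_t)$.
3. Set $\tilde{\mathbf X}_{s+1}=\mathbf X_m$.

One full gradient per epoch suffices, since $g(\mathbf A,\mathbf Z_t)=\mathrm{Grad}f(\tilde{\mathbf X}_s)\mathbf P_2\mathbf P_1^\top$. With $\mathbf E=\tilde{\mathbf A}_y-\mathbf A$, the search direction splits as

$$\mathbf G_t=\mathrm{Grad}f(\mathbf X_t)+\mathbf W_t,\qquad\mathbf W_t=P_{\mathbf X_t}\big(g(\mathbf E,\mathbf X_t)-g(\mathbf E,\mathbf Z_t)\big).\tag{4}$$

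Let $\mathbb E_t$ denote expectation given everything before the current draw of $y$. Since $\mathbf W_t$ is linear in $\mathbf E$, we have $\mathbb E_t[\mathbf W_t]=\mathbf 0$.

### 4.1 THEORETICAL ANALYSIS

Fix an epoch $s$. Write $\Theta_t=\Theta(\mathbf X_t)$, $\tilde\Theta_s=\Theta(\tilde{\mathbf X}_s)$ and $\mathbf D_t=\mathbf U_\perp^\top(\mathbf X_t+\alpha\,\mathrm{Grad}f(\mathbf X_t))$.

The normalizing factor $(\mathbf I+\alpha^2\mathbf G_t^\top\mathbf G_t)^{-1/2}$ has spectral norm at most one. Hence (2)–(4) give

$$\Theta_{t+1}\le\|\mathbf U_\perp^\top(\mathbf X_t+\alpha\mathbf G_t)\|_F^2=\|\mathbf D_t+\alpha\mathbf U_\perp^\top\mathbf W_t\|_F^2.\tag{5}$$

The retraction plays no further role. The next two lemmas bound $\mathbf W_t$ and $\mathbf D_t$.

**Lemma 4.1.** $\|\mathbf W_t\|_F^2\le\nu_t^2\triangleq16\tilde\beta^2(\Theta_t+\tilde\Theta_s)$.

*Proof.* Drop the index $t$ and put $d=\|\mathbf X\mathbf X^\top-\mathbf Z\mathbf Z^\top\|_F$. Since $\mathbf X^\top\mathbf Z=\mathbf P_1\mathbf\Lambda\mathbf P_1^\top$ with $\mathbf 0\preccurlyeq\mathbf\Lambda\preccurlyeq\mathbf I$,

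$$\|\mathbf X-\mathbf Z\|_F^2=2k-2\,\mathrm{tr}(\mathbf\Lambda)\le2k-2\,\mathrm{tr}(\mathbf\Lambda^2)=d^2.$$

By (4), $\mathbf W$ is an orthogonal projection of

$$g(\mathbf E,\mathbf X)-g(\mathbf E,\mathbf Z)=(\mathbf I-\mathbf X\mathbf X^\top)\mathbf E(\mathbf X-\mathbf Z)+(\mathbf Z\mathbf Z^\top-\mathbf X\mathbf X^\top)\mathbf E\mathbf Z,$$

so $\|\mathbf W\|_F\le2\tilde\beta d$. Finally, $\mathbf Z\mathbf Z^\top=\tilde{\mathbf X}_s\tilde{\mathbf X}_s^\top$, so (2) and the triangle inequality give $d^2\le\big(\sqrt{2\Theta_t}+\sqrt{2\tilde\Theta_s}\big)^2\le4(\Theta_t+\tilde\Theta_s)$. ∎

**Lemma 4.2.** $\|\mathbf D_t\|_F^2\le\big(1-2\alpha\tau(1-\Theta_t)+4\alpha^2\beta^2\big)\Theta_t$.

*Proof.* Drop the index $t$. Put $\mathbf C=\mathbf U^\top\mathbf X$, $\mathbf V=\mathbf U_\perp^\top\mathbf X$ and $\mathbf N=\mathbf V^\top\mathbf V$. Then $\mathrm{tr}(\mathbf N)=\Theta$, and both $\mathbf N$ and $\mathbf I-\mathbf N=\mathbf C^\top\mathbf C$ are positive semidefinite. We have

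$$\mathbf D=\mathbf V+\alpha\mathbf F,\qquad\mathbf F=\mathbf\Sigma_\perp\mathbf V-\mathbf V\mathbf X^\top\mathbf A\mathbf X,\qquad\|\mathbf F\|_F\le2\beta\|\mathbf V\|_F.$$

Now $\mathbf X^\top\mathbf A\mathbf X=\mathbf C^\top\mathbf\Sigma\mathbf C+\mathbf V^\top\mathbf\Sigma_\perp\mathbf V$, where $\mathbf C^\top\mathbf\Sigma\mathbf C\succcurlyeq\lambda_k(\mathbf I-\mathbf N)$ and $\mathbf V^\top\mathbf\Sigma_\perp\mathbf V\preccurlyeq\lambda_{k+1}\mathbf N$. Therefore

$$\begin{aligned}\langle\mathbf V,\mathbf F\rangle&=\mathrm{tr}\big((\mathbf I-\mathbf N)\mathbf V^\top\mathbf\Sigma_\perp\mathbf V\big)-\mathrm{tr}\big(\mathbf N\mathbf C^\top\mathbf\Sigma\mathbf C\big)\\&\le-\tau\,\mathrm{tr}(\mathbf N-\mathbf N^2)\le-\tau(\Theta-\Theta^2).\end{aligned}$$

Expanding $\|\mathbf V+\alpha\mathbf F\|_F^2$ gives the claim. ∎

We now fix the parameters. Let $\delta\in(0,1)$, $h\in(0,1]$ and $\ell\ge\log2$, and assume

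$$\tilde\Theta_0\le(1-h)\delta,\qquad2m\alpha(1-\delta)\tau\ge(1+h)\log2,\qquad32m\alpha^2(\beta^2+16\tilde\beta^2)\,\ell\le h^2.\tag{6}$$

These conditions say that the start has relative margin $h$, that an epoch has enough drift to halve the error, and that its fluctuations fit within the margin.

In epoch $s$, for $0\le t\le m$, define

$$M_t=w_t\Theta_t+c_t,\qquad w_t=\frac{2^s(2+h)^{t/m}}{\delta},\qquad c_t=\frac h2\Big(1-\frac tm\Big)w_0\tilde\Theta_s.$$

The weight $w_t$ records the rate we aim for. The reserve $c_t\ge0$ pays for the noise that the snapshot will cause in the rest of the epoch. At the two ends of the epoch,

$$M_0=\Big(1+\frac h2\Big)\frac{2^s\tilde\Theta_s}\delta,\qquad M_m=\Big(1+\frac h2\Big)\frac{2^{s+1}\tilde\Theta_{s+1}}\delta.\tag{7}$$

Each epoch thus ends at the value where the next begins, and $M$ is a single process along the whole run.

**Lemma 4.3.** *Assume (6) and let $p=2\ell/h-\frac12>0$. Whenever $t<m$ and $M_t<1$, we have $\mathbb E_t[e^{pM_{t+1}}]\le e^{pM_t}$.*

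*Proof.* Since $M_t<1$, we have $\Theta_t<\delta$. Put $b=\alpha^2(\beta^2+16\tilde\beta^2)$. The last condition in (6) gives $(2p+1)b\le\frac h{8m}$ and $4b\le\frac h{8m\log2}$. By Lemma 4.2 and the second condition in (6),

$$\begin{aligned}\|\mathbf D_t\|_F^2+(2p+1)\alpha^2\nu_t^2&\le\Big(1-\frac{(1+h)\log2}m+\max\{4,2p+1\}\,b\Big)\Theta_t+(2p+1)b\,\tilde\Theta_s\\&\le\Big(1-\frac{\log2+h/2}m\Big)\Theta_t+\frac h{8m}\tilde\Theta_s\\&\le(2+h)^{-1/m}\,\Theta_t+\frac h{8m}\tilde\Theta_s.\end{aligned}$$

The second line uses $\log2-\frac1{8\log2}>\frac12$. The third uses $1-x\le e^{-x}$ and $2e^{h/2}\ge2+h$.

Multiply by $w\triangleq w_{t+1}$. Since $w\le3w_0$, the last term becomes at most $c_t-c_{t+1}$, and so

$$w\|\mathbf D_t\|_F^2+(2p+1)w\alpha^2\nu_t^2+c_{t+1}\le M_t.\tag{8}$$

Expanding the square in (5), and applying Lemma 4.1 and (8), we get

$$M_{t+1}\le M_t-2p\,w\alpha^2\nu_t^2+\zeta,\qquad\zeta=2w\alpha\langle\mathbf D_t,\mathbf U_\perp^\top\mathbf W_t\rangle.$$

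Here $\mathbb E_t[\zeta]=0$. Moreover, (8) shows that $w\|\mathbf D_t\|_F^2<1$, so $\zeta^2\le4w\alpha^2\nu_t^2$ by Cauchy–Schwarz. Hoeffding's lemma gives $\mathbb E_t[e^{p\zeta}]\le\exp(2p^2w\alpha^2\nu_t^2)$, which exactly cancels the negative term. ∎

One application of Ville's inequality now gives the result.

**Theorem 4.4.** *Under (6), there is an event $\mathcal G$ of probability at least $1-e^{-\ell}$ on which*

$$\tilde\Theta_s<2^{-s}\delta\quad\text{for all }s\ge0.$$

*In addition, $\mathbb E[\tilde\Theta_s\mathbf 1_{\mathcal G}]\le2^{-s}\tilde\Theta_0$ for every $s$.*

*Proof.* Let $\mathcal G$ be the event that $M<1$ throughout the run. Stop $M$ the first time that $M\ge1$. By Lemma 4.3, $e^{pM}$ is then a nonnegative supermartingale. By (6) and (7), the initial value of $M$ is at most $(1+\frac h2)(1-h)=1-\frac{h(1+h)}2$. Ville's inequality gives

$$\Pr(\mathcal G^c)\le e^{-ph(1+h)/2}=e^{-\ell-h(\ell-(1+h)/4)}\le e^{-\ell},$$

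because $\ell\ge\log2>\frac{1+h}4$. On $\mathcal G$, the bound on $\tilde\Theta_s$ follows from (7). By Jensen's inequality, the stopped $M$ is itself a nonnegative supermartingale, so (7) also gives the bound in expectation. ∎

### 4.2 THE THEOREM OF XU, KE AND GAO

It remains to check that the original hypotheses imply (6). The following constants of Xu et al. (2017) are needed only to state those hypotheses:

$$\begin{gathered}\xi=1-\frac{(k+1-\delta)\delta}k,\qquad\mu=4\tilde\beta,\qquad\eta=\frac{4(1+\alpha\beta)^2(2+(1+\alpha\beta)^2)}{(1-2(1+\alpha\beta)\alpha\mu)^3},\\\gamma=(1+2\alpha\beta)(2\beta^2+24k\tilde\beta^2)+24\eta\tilde\beta^2,\\\rho=24(k(1+2\alpha\beta)+\eta)\alpha^2\tilde\beta^2,\qquad\theta=\frac{4k(\beta+4\tilde\beta)\alpha}{1-(\beta+4\tilde\beta)\alpha}+k\rho.\end{gathered}$$

Let $\iota,\delta\in(0,1)$ and $\omega\in(0,\frac12)$. Take $\epsilon\in(0,\frac12]$; any larger tolerance is met by using $\epsilon=\frac12$. As in that paper, let $S$ be an integer with $(1-\omega)^S\le\epsilon$, and let $\tilde\iota\in(0,\iota/S)$ be the failure probability allowed per epoch. Their condition $\alpha<\alpha_s(m)$ stands for

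$$\tilde\Theta_{s-1}+km\rho+\theta\sqrt{2m\log(1/\tilde\iota)}<\delta.\tag{9}$$

(Their Lemma 5.6 prints $\iota$ in this logarithm, but the failure probability in that lemma is $\tilde\iota$.) They impose (9) for all $1\le s\le S$, which for $s\ge2$ is a condition on the random iterates. We need it only for $s=1$.

**Theorem 4.5** (Xu et al., 2017, Theorem 5.7). *Suppose that $\tau>0$, $\tilde\Theta_0<\delta$,*

$$0<\alpha<\min\Big\{(\beta^2+48k\tilde\beta^2)^{-1/2},\ \frac1{4\mu},\ \frac{2(1-2\omega)\xi\tau}{24(3k+\eta)\tilde\beta+(1-2\omega)\gamma},\ \alpha_1(m)\Big\},$$

*and $m>\frac{-\log\omega}{\alpha(2\xi\tau-\gamma\alpha)}$. Then, on an event $\mathcal G$ of probability at least $1-\iota$, the iterate $\tilde{\mathbf X}_s$ is globally $\epsilon$-optimal for every $s\ge\lceil\log_2\frac1\epsilon\rceil$, and in particular for $s=S$. Also, $\mathbb E[\tilde\Theta_S\mathbf 1_{\mathcal G}]\le(1-\omega)^S\tilde\Theta_0$.*

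*Thus $O(\frac1{1-\omega}\log\frac1\epsilon)$ epochs suffice. The number of iterations is $T=m\lceil\log_2\frac1\epsilon\rceil$, which is $O(\frac1{\xi^2\tau^2}\log\frac1\epsilon)$ for $m=O(\frac1{\xi^2\tau^2})$.*

*Proof.* The first two bounds on $\alpha$ give $\eta\ge12$, so $\gamma>0$ and $\rho\ge0$. The third gives $\gamma\alpha<2\xi\tau$. The denominator in $\theta$ is positive,¹ so $\theta\ge4k(\beta+4\tilde\beta)\alpha$.

Take $h=(\delta-\tilde\Theta_0)/k\in(0,1)$ and $\ell=\log(1/\tilde\iota)$. Since $1-\omega>\frac12\ge\epsilon$, we have $S\ge2$ and hence $\ell\ge\log2$. The three conditions in (6) hold as follows.

- We have $\tilde\Theta_0=\delta-kh\le(1-h)\delta$.
- The bound on $m$ gives $2m\alpha\xi\tau>\log2$, while $\xi=(1-\delta)(1-\frac\delta k)\le(1-\delta)(1-h)\le\frac{1-\delta}{1+h}$.
- Condition (9) at $s=1$ gives $4(\beta+4\tilde\beta)\alpha\sqrt{2m\ell}<h$. Squaring gives the last condition.

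Theorem 4.4 now applies. All the claims follow from $e^{-\ell}=\tilde\iota<\iota$ and $\frac12<1-\omega$. ∎

As in the original, the bound on $T$ refers to an epoch length of order $\frac1{\xi^2\tau^2}$, since the hypotheses also admit arbitrarily small steps. Theorem 4.4 shows that an epoch length of this order is always available. Take $h=1-\tilde\Theta_0/\delta$, $\ell=\log\max\{2,1/\iota\}$ and

$$m=\Big\lceil\frac{16(\beta^2+16\tilde\beta^2)\,\ell}{h^2(1-\delta)^2\tau^2}\Big\rceil,\qquad\alpha=\frac{\log2}{m(1-\delta)\tau}.$$

Then (6) holds, because $h\le1$ and $2(\log2)^2<1$. Since $\tau\le2\beta$, the rounding affects only the constant. With probability at least $1-\iota$, every accuracy $\epsilon\le\frac12$ is therefore reached within

$$T=O\Big(\frac{(\beta^2+\tilde\beta^2)\log(2/\iota)}{h^2(1-\delta)^2\tau^2}\,\log\frac1\epsilon\Big)$$

iterations, where the implied constant is absolute. As $\xi\le1-\delta$, this is the bound $O(\frac1{\xi^2\tau^2}\log\frac1\epsilon)$ with its other factors made explicit. For given $\beta,\tilde\beta,\tau,\delta,h$ and $\iota$, neither $\alpha$ nor $m$ depends on $k$ or $\epsilon$.

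¹ This is implicit in the original, and it also follows from the hypotheses. Put $x=\alpha\beta$ and $z=\alpha\tilde\beta<\frac1{16}$. If $x\le\frac34$, then $x+4z<1$. Otherwise, $\alpha^2\gamma<2\alpha\xi\tau\le4x$ gives $288z^2<4x-2x^2-4x^3$. The right side decreases for $x\ge\frac34$, equals $\frac3{16}$ at $\frac34$, and is negative at $\frac45$. So $x<\frac45$ and $z<\frac1{20}$, and again $x+4z<1$.

## 5 CONCLUSION

The linear convergence of SVRRG-EIGS follows from a contraction property of the retraction, two matrix estimates and one supermartingale. The proof needs no expansion of a matrix inverse and no union bound, and its guarantee holds for all epochs at once. Like the original theorem, the result is local and requires an eigengap. It also uses the rotation of the snapshot, in Lemma 4.1, so it does not cover the unrotated variant run in the experiments of Xu et al. (2017).
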